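# The Limits of Introducing Delays in Multi-Agent Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a non-colliding plan for $n$ agents suffers $d$ unexpected delays and must be repaired by adding as few further delays as possible. For fixed $d$ and $\rho\ge1$, one sweep over the plan yields a $\rho$-approximation in time $\beta(d/\rho)^n$ times a polynomial in the plan size, where $\beta(\delta)=(1+\delta)^{1+\delta}/\delta^\delta$. For optimal repair of a single delay the base is $4$.

We prove matching lower bounds on this base for every $d$ and $\rho$. Unconditionally, it is the optimal base for the memory of algorithms that read the plan in time order. It is also the optimal base for running time, unless both Max-$k$-SAT (with a saving independent of $k$) and satisfiability of formulas of subquadratic size can be solved exponentially faster than by exhaustive search. Finally, a plan of length $\ell$ has $O(n\ell)$ places to wait. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time procedure can reduce them to $n^{O(1)}\ell^{1-\varepsilon}$ and keep an optimal repair. All the lower bounds hold on a one-way line with passing loops.

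## 1 Introduction

In Multi-Agent Path Finding (MAPF), agents must travel through a graph to their goals without colliding. If an agent is held up during execution, the plan may become unsafe. Kottinger et al. (2024) propose to keep all routes and repair the plan only by making agents wait. They call this problem *Avoiding Collisions by Introducing Delays* (ACID) and prove that it is APX-hard. They solve it on a *Constrained Graph* (CG), which has a self-loop wherever an agent may wait, and on an *Improved Constrained Graph* (ICG), which omits some of these loops. They also observe that $d$ unexpected delays can always be repaired with $d(n-1)$ more, by halting all other agents.

We ask how far this approach can be improved. How much computation is needed to do better than halting everyone, and how many more loops can be omitted? Our answers rest on two phenomena.

**Example 1 (Delays as memory).** A group of $m$ agents can share $m$ delays in $\binom{2m-1}{m}=4^{m-o(m)}$ ways. None of these distributions can be turned into another by further waiting. So the group can store almost two bits per agent, at the same price as halting for one step.

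**Example 2 (Being overtaken twice).** Agent $c$ travels on a one-way line, followed by $e$ at distance 1 and by $f$ at distance 5. Passing loops for $e$ and for $f$ alternate along the line. If $c$ has to end up behind both, it must travel some stretch between them. It may choose any stretch, and it pays six delays however many stretches there are.

We use the second effect to inspect information stored by the first. Let
$$\beta(\delta)=(1+\delta)(1+1/\delta)^\delta ,$$
so that $\beta(1/2)\approx2.598$, $\beta(1)=4$ and $\beta(2)=6.75$. For every fixed number $d$ of unexpected delays and every fixed approximation ratio $\rho\ge1$, our contributions are as follows.

- An elementary dynamic program achieves ratio $\rho$ with exponential base $\beta(d/\rho)$ in both time and memory (Theorem 1).
- No algorithm that reads the plan in time order has a smaller base for its memory, even with randomness and polynomially many passes. This needs no complexity assumption (Theorem 3).
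- Among algorithms that are polynomial in the plan size, none is subexponential in $n$ unless $\mathsf{FPT}=\mathsf W[1]$. Any base below $\beta(d/\rho)$ would give an exponential saving for Max-$k$-SAT that is independent of $k$, and also one for satisfiability of formulas of subquadratic size (Theorem 4).
- Unless $\mathsf P=\mathsf{NP}$, the linear dependence of the ICG on the plan length cannot be lowered to a smaller power in polynomial time, even after a single delay (Theorem 5).

**Related Work:** The APX-hardness proof of Kottinger et al. uses colliding plans that do not arise by delaying a safe plan. Abrahamsen et al. (2023) show that, when agents move one at a time, deciding whether given paths can be traversed at all is NP-hard. The closest lower bound for a delayed safe plan is due to Fioravantes et al. (2025): after one delay, it is NP-hard to decide whether the makespan can be preserved. On the algorithmic side, Feng et al. (2024) search over passing orders, and Hanou et al. (2026) precompute responses to a delayed agent. To our knowledge, neither the exponential dependence on $n$ nor the limits of removing self-loops had been determined.

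For other problems, Bonnet, Lampis, and Paschos (2015) study trade-offs between time and approximation, and Esmer et al. (2023) obtain exact bases in an oracle model. Exact bases have traditionally been derived from the Strong Exponential Time Hypothesis. We avoid it, because subexponential algorithms for $k$-SAT were announced in 2026 (see MIT Hardness Group et al. 2026). Max-$k$-SAT on $N$ variables can now be solved in time $2^{(1-\eta_k)N}$, with a saving $\eta_k$ that depends on $k$ (Fischer 2026; Alman et al. 2026). We know of no algorithm that achieves any of the three conclusions of Theorem 4(b).

Our construction borrows one device from Kottinger et al.: a block is repeated so often that some copy contains no delay. Other borrowed techniques are credited where they are used.

## 2 Problem Statement

A *plan* $P=\{\pi_1,\dots,\pi_n\}$ in a directed graph $G=\langle V,E\rangle$ places agent $i$ at vertex $\pi_i(t)$ at time $t\ge0$. In each step an agent follows an edge or waits, and after its path ends it stays at its goal. The plan is *non-colliding* if two agents never occupy the same vertex or exchange vertices in one step. We write $\ell(P)$ for the largest path length and $\|P\|$ for the sum of the path lengths.

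A *position* is a pair $(i,t)$, where $t$ is an index of $\pi_i$. Adding a *delay* there means repeating the entry $\pi_i(t)$ once more. A *repair* of $P$ is a non-colliding plan obtained by adding delays. Its *cost* is their number, and $\mathrm{OPT}(P)$ is the minimum cost.

**Problem 1 ($d$-delay ACID).** Given a non-colliding plan $Q$ and a plan $P$ obtained from it by adding $d$ *unexpected* delays, find a repair of $P$ of minimum cost.

Copying each unexpected delay to all other agents gives the *halting repair*. Hence, as in Remark 3 of Kottinger et al.,
$$\mathrm{OPT}(P)\le d(n-1).\tag{1}$$

A *$\rho$-estimate* is a number between $\mathrm{OPT}(P)$ and $\rho\cdot\mathrm{OPT}(P)$. Our time and memory lower bounds apply even to computing an estimate.

We call an instance a *line instance* if it has the following form.

1. The graph is a directed path, the *main line*, together with directed *passing loops* that bypass edge-disjoint sections of it.
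2. The paths of $Q$ are simple, and each passing loop is used by one agent.
3. All unexpected delays occur at the start vertex of one agent.

## 3 Computational Complexity of $d$-delay ACID

### 3.1 An Upper Bound

We search over vectors of accumulated delays. Such vectors also form the high-level search space of Sharon et al. (2013). Handling a joint move one agent at a time follows Standley (2010).

**Theorem 1.** *Fix an integer $d\ge1$ and a rational $\rho\ge1$. A repair of cost at most $\rho\cdot\mathrm{OPT}(P)$ for a $d$-delay instance can be found in time $\beta(d/\rho)^n\|P\|^{O(1)}$. A $\rho$-estimate can be computed in one pass over the configurations of $P$, in time order, with $O(\beta(d/\rho)^n+n^2\log|V|)$ bits of memory.*

*Proof.* Let $\delta=d/\rho$ and $D=\lfloor\delta(n-1)\rfloor$. A vector $x\in\mathbb N^n$ describes the state at time $t$ in which agent $i$ is at index $t-x_i$ of its path. Two agents *face each other* if the next entry of each path is the current vertex of the other. Call $x$ *safe at time $t$* if the occupied vertices are distinct and no two agents face each other.

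Agents that face each other collide as soon as either advances, so a repair passes only through safe states. Conversely, every exchange of vertices starts with two agents facing each other. So a sequence of safe states has no collision.

Let $R_0=\{0\}$ if the zero vector is safe at time 0, and $R_0=\emptyset$ otherwise. Let $R_{t+1}$ consist of the vectors in $R_t+\{0,1\}^n$ that have sum at most $D$ and are safe at time $t+1$. At time $\ell(P)+D$ all agents are at their goals. Thus, if $\mathrm{OPT}(P)\le D$, it equals the least sum in $R_{\ell(P)+D}$, and backtracking gives an optimal repair. Otherwise this set is empty. In that case $d(n-1)<\rho\cdot\mathrm{OPT}(P)$, and we return the halting repair, or the estimate $d(n-1)$.

The set $R_t+\{0,1\}^n$ is computed in $n$ scans of a table, one for each coordinate. By the binomial theorem, the table has
$$\binom{n+D}{D}\le\frac{(1+\delta)^{n+D}}{\delta^D}\le\beta(\delta)^n$$
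entries. For an estimate it suffices to keep two such tables and the last $D+2$ configurations of $P$. ∎

### 3.2 Simulating Constraints by Delays

All our lower bounds come from one reduction. A *code of weight $\sigma\ge1$* is a nonempty set $\Sigma\subseteq\mathbb N^p$ whose vectors all have coordinate sum $\sigma$. A *system* over $\Sigma$ has $m$ variables with domain $\Sigma$ and $q\ge1$ constraints. Each constraint is a nonempty list of partial assignments, called *terms*. A *solution* is an assignment that extends at least one term of every constraint.

**Theorem 2.** *Consider such a system with $T$ terms in total, and let $d\ge1$ and $n\ge pm+4$. In time polynomial in $T,n,d,\sigma$ one can construct a $d$-delay line instance $P$ with $n$ agents and $\ell(P)\le T\cdot\mathrm{poly}(n,d,\sigma,q)$, together with pairwise disjoint sets $Z_\tau$ of positions, one for each term $\tau$, such that:*

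1. *If the system has a solution, then $\mathrm{OPT}(P)\le\sigma m+(2\sigma+4)dq$.*
2. *For every repair of cost less than $d(n-1)$, one can choose a term from each constraint so that the chosen terms extend to a common solution, and the repair adds a delay in each of their sets $Z_\tau$.*

*In particular, if the system has no solution, then $\mathrm{OPT}(P)=d(n-1)$.*

*Proof sketch.* Each variable is stored in the delays of $p$ *register* agents. The unexpectedly delayed agent is a *checker*. For each constraint it must be overtaken by two *escorts*, as in Example 2, and there is one stretch for each term.

```
        loop of e                        loop of f
        /-------\                        /-------\
 ------o---------o==== test of term ====o---------o------>
       entry link                        exit link
```

The checker can travel a stretch between the escorts only if the registers agree with its term. Delays are measured relative to a *reference* agent, and the whole system is checked $d$ times. If the reference is delayed in every round, then every agent is delayed at least $d$ times. Otherwise some round certifies a solution. The complete proof is in Section 6. ∎

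Neither the number of agents nor the cost in item 1 depends on $T$. We next choose a code that uses almost the entire budget $d(n-1)/\rho$. Encoding bits in groups to match a prescribed base is a technique of Lokshtanov, Marx, and Saurabh (2011).

**Lemma 1.** *Fix $d$, $\rho$ and $1<B<\beta(d/\rho)$. There are integers $p,b\ge1$, a code $\Sigma\subseteq\mathbb N^p$ of size $2^b>B^p$, and a constant $\alpha>0$ with the following property. For every system over $\Sigma$ with $q\le\alpha m$, a $\rho$-estimate for the instance of Theorem 2 decides whether the system has a solution.*

*Proof.* Let $\delta=d/\rho$ and $\sigma=\lceil\delta p\rceil-1<\delta p$. For large $p$ we have $\sigma\ge1$, and the standard entropy estimate shows that the number of vectors in $\mathbb N^p$ with sum $\sigma$ is
$$\binom{p+\sigma-1}{\sigma}\ge\frac{\beta(\sigma/p)^p}{(p+\sigma+1)^2}.$$
Since $\sigma/p\to\delta$, we can fix $p$ so that this is at least $2B^p$. Let $2^b$ be the least power of two exceeding $B^p$, and let $\Sigma$ consist of $2^b$ of these vectors.

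Set $\alpha=(\delta p-\sigma)/((2\sigma+4)d)$. If the system has a solution, then $\mathrm{OPT}(P)\le\delta pm<\delta(n-1)$, so the estimate is below $d(n-1)$. Otherwise it is at least $d(n-1)$. ∎

### 3.3 Memory

A *$k$-pass algorithm* reads the configurations $(\pi_1(t),\dots,\pi_n(t))$ in order of $t$, at most $k$ times. Its running time is unrestricted.

**Theorem 3.** *Fix $d$, $\rho$ and $1<B<\beta(d/\rho)$. Let $n$ be sufficiently large and $n\le K\le B^n$. Every randomized $k$-pass algorithm that outputs a $\rho$-estimate with probability at least $2/3$ needs $\Omega(K/k)$ bits of memory on $d$-delay line instances with $n$ agents and length at most $K\cdot n^{O(1)}$.*

Taking $K=\lfloor B^n\rfloor$ shows that the base in the memory bound of Theorem 1 is exact. For shorter plans, the theorem says that storing the whole plan is optimal up to a factor $k\cdot n^{O(1)}$.

*Proof.* We reduce from set disjointness, in the manner of Alon, Matias, and Szegedy (1999). Alice and Bob hold subsets $X$ and $Y$ of a universe of size $K$. Deciding whether $X\cap Y=\emptyset$ with probability $2/3$ requires $\Omega(K)$ bits of communication (Kalyanasundaram and Schnitger 1992).

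Take the code of Lemma 1 and let $m=\lfloor(n-4)/p\rfloor$. For large $n$ we have $|\Sigma|^m\ge B^n\ge K$ and $\alpha m\ge2$. Identify the universe with a subset of $\Sigma^m$. The players first exchange $|X|$ and $|Y|$, and stop if either is zero. They then consider the system with two constraints, whose terms are the elements of $X$ and of $Y$ respectively. It has a solution exactly when $X\cap Y\ne\emptyset$, so a $\rho$-estimate decides disjointness.

In the construction of Section 6, a term affects only its own windows. All windows here have the same number of links, because every term assigns every variable. So Alice knows every link outside the windows of $Y$, and Bob knows every link outside the windows of $X$.

Each configuration is determined by at most two consecutive links, and windows of different constraints are never adjacent. The stream therefore splits into $2d$ pieces, known alternately to Alice and to Bob. They can simulate an algorithm with $s$ bits of memory using $O(dks+\log K)$ bits of communication. Hence $s=\Omega(K/k)$. ∎

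### 3.4 Running Time

**Theorem 4.** *Fix $d$ and $\rho$, and consider algorithms that compute a $\rho$-estimate for $d$-delay line instances.*

*(a) Unless $\mathsf{FPT}=\mathsf W[1]$, none runs in time $2^{o(n)}\|P\|^{O(1)}$.*

*(b) Suppose that one runs in time $B^n\|P\|^{O(1)}$ for a constant $B<\beta(d/\rho)$. Then there is a single $\eta>0$ such that each of the following problems on $N$ Boolean variables can be solved in time $2^{(1-\eta)N}$ times a polynomial in the input size:*

1. *satisfiability of at most $\eta N$ constraints, each given by an arbitrary truth table on at most $\eta N$ variables;*
2. *Max-$k$-SAT, for every fixed $k$;*
3. *satisfiability of formulas with arbitrary binary gates and at most $\eta N^2$ leaves.*

As usual, $o(n)$ in (a) means $n/\iota(n)$ for a computable, nondecreasing, unbounded function $\iota$.

*Proof.* (a) We reduce from $k$-Clique, which is $\mathsf W[1]$-complete (Downey and Fellows 1995), using the rescaling argument of Cai and Juedes (2003). Take any code from Lemma 1, and let the graph have $\nu$ vertices. Represent each of the $k$ clique vertices by $\lceil\log_2\nu\rceil$ variables. For each pair of them, introduce a constraint that lists the ordered pairs of adjacent vertices. Add $\lceil k^2/\alpha\rceil$ unused variables, so that Lemma 1 applies.

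The instance has size polynomial in $\nu$ and $k$, and it has $n=pm+4=\Theta(k\log\nu+k^2)$ agents. If $\iota(n)\ge k$, then $2^{n/\iota(n)}\le2^{O(k)}\nu^{O(1)}$. Otherwise $\nu$ is bounded by a computable function of $k$. So $k$-Clique would be fixed-parameter tractable.

(b) Assume $B>1$ and apply Lemma 1. Write $B^p=2^{(1-\theta)b}$ with $0<\theta<1$. Let $\gamma\in(0,1/3]$ be a small constant, to be chosen below. We may assume that $N$ is large.

*Problem 1.* Suppose there are at most $\gamma N$ constraints, each on at most $\gamma N$ variables. Split the Boolean variables into $m=\lceil N/b\rceil$ groups of $b$, padding the last group. Identify the assignments of a group with $\Sigma$. Replace each constraint by the list of its satisfying assignments to the groups it touches, and reject if a list is empty. Each list has at most $2^{b\gamma N}$ terms.

If $\gamma\le\alpha/b$, then Lemma 1 applies. Constructing and solving the instance with $n=pm+4$ agents takes time
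$$B^{pm+4}\cdot2^{\kappa b\gamma N}N^{O(1)}=2^{(1-\theta+\kappa b\gamma)N}N^{O(1)},$$
where the constant $\kappa$ does not depend on $\gamma$. If also $(\kappa b+2)\gamma\le\theta$, this is $O(2^{(1-\gamma)N})$. Fix such a $\gamma$ and let $\eta=\gamma^2/6$.

*Problem 2.* We split the variables as in Williams (2005), here into $g=\lceil2k/\gamma\rceil$ nearly equal parts. Assign each clause to one set of $k$ parts that contains its variables. This gives $\binom gk$ classes of clauses, each involving at most $k\lceil N/g\rceil\le\gamma N$ variables. Enumerate the number of satisfied clauses in each class. For fixed $k$ there are polynomially many choices, and each can be tested by the algorithm above.

*Problem 3.* Let $h=\lfloor\gamma N/2\rfloor\ge\gamma N/3$. While at least $h$ variable leaves remain, cut off a minimal subformula with at least $h$ variable leaves, and replace it by a placeholder. By minimality, each piece has fewer than $2h\le\gamma N$ variable leaves. There are at most $\eta N^2/h\le\gamma N/2$ cuts.

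Enumerate the values of the placeholders. For each choice, require every piece to evaluate to the value of its placeholder, and require the remaining formula to be true. These are at most $\gamma N$ constraints on at most $\gamma N$ variables each. The total time is $2^{(1-\gamma/2)N}N^{O(1)}$. ∎

**Remark 1 (Scope).** The plans in (b) have length $2^{O(\gamma n)}$, where $\gamma$ can be arbitrarily small. The theorem therefore concerns algorithms that are polynomial in the plan size. It does not exclude a smaller base for plans of length polynomial in $n$. Also, our instances delay one agent $d$ times. If distinct agents are each delayed once at the same timestep, a single halt repairs the plan, and the proof of Theorem 1 gives base $\beta(1/\rho)$.

## 4 Pruning the Constrained Graph

A set $J$ of positions *supports* a repair if the repair adds delays only at positions in $J$. Choosing $J$ amounts to choosing which self-loops of the CG to keep. The ICG is one such choice, and it may keep $\Theta(n\,\ell(P))$ loops. After a single delay, (1) shows that some set of at most $n-1$ loops supports an optimal repair. Nevertheless, efficient pruning cannot even reduce the exponent of the plan length.

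**Theorem 5.** *Fix $a>0$ and $0<\varepsilon<1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm maps every 1-delay line instance to a set of at most $n^a\ell(P)^{1-\varepsilon}$ positions that supports an optimal repair. This holds even if the set only has to support some repair of cost less than $n-1$ whenever one exists.*

*Proof.* We use such an algorithm to prune the self-reduction tree of 3-SAT, following the idea of Fortune (1979) and Selman (1979). Let $\varphi$ have $N$ variables and $C$ clauses. Identify the truth values with the code $\{(0,1),(1,0)\}$ of weight 1.

Let $A$ be a nonempty set of assignments to the first $i$ variables. Call $A$ *good* if one of its members extends to a satisfying assignment of $\varphi$. Form a system with $q=C+1$ constraints: one lists the members of $A$, and each of the others lists the literals of a clause. It has a solution exactly when $A$ is good.

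Apply Theorem 2 with $d=1$ and $n=2N+6q+4$. Then $n$ does not depend on $A$, and $\ell(P)\le|A|\cdot n^{O(1)}$. The supposed algorithm returns a set $J$ with
$$|J|\le n^{a'}|A|^{1-\varepsilon}$$
for a constant $a'$. Let $A'=\{\tau\in A: Z_\tau\cap J\ne\emptyset\}$. The sets $Z_\tau$ are disjoint, so $|A'|\le|J|$.

If $A$ is good, then $\mathrm{OPT}(P)\le N+6q<n-1$. So $J$ supports a repair of cost less than $n-1$, and item 2 of Theorem 2 shows that $A'$ is good.

Let $K=\lceil(2n^{a'})^{1/\varepsilon}\rceil$, which is polynomial in the size of $\varphi$. If $|A|\le2K$, then $|A'|\le2n^{a'}K^{1-\varepsilon}\le K$.

Start with the set containing only the empty assignment. For $i=1,\dots,N$, extend every member by both values of variable $i$, and replace the resulting set $A$ by $A'$. Reject if it becomes empty. No set has more than $2K$ members, and if $\varphi$ is satisfiable then every set is good. Testing the members of the last set decides $\varphi$ in polynomial time. ∎

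## 5 Conclusion

The halting bound $d(n-1)$ determines the exponential cost of repair. For ratio $\rho$, the base $\beta(d/\rho)$ is exact for the memory of algorithms that read the plan in time order. It is exact for running time unless all three problems in Theorem 4(b) have exponentially faster algorithms. Unless $\mathsf P=\mathsf{NP}$, efficient pruning of the CG must leave almost linearly many self-loops, as a function of the plan length, in the worst case. It remains open whether the base drops for plans of polynomial length, or when every agent follows a shortest path.

## 6 Technical Appendix

### Proof of Theorem 2

All intervals below are intervals of integers.

**Agents and parameters.** The agents are a checker $c$, a reference $r$, escorts $e$ and $f$, and $n-4$ registers. Each variable owns $p$ registers, one for each coordinate, and any remaining registers are unused. A term $\tau$ thus prescribes a value $\tau(v)\in[0,\sigma]$ for every register $v$ of every variable that it assigns. Put
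$$w=\sigma+2,\qquad L_j=d+2wj,\qquad H_j=L_{j-1}+w,\qquad M=dn+L_{dq},\qquad \Lambda=8nM .$$
The *rest offset* of $c$ is $\mu_c=0$. The rest offsets $\mu_i$ of the other agents are $4M,8M,\dots,4(n-1)M$, in any order.

**The line.** Vertices of the main line have consecutive integer coordinates. For $s=1,\dots,S$, the *hub* $h_s$ has coordinate $s\Lambda$. In $Q$, agent $i$ reaches $h_s$ at time $s\Lambda+\lambda_i^s$, where $\lambda^s_i\in[0,4nM]$ is its *offset*. We will have $\lambda^1=\lambda^S=\mu$. Agent $i$ starts at coordinate $-\mu_i$ and ends at $(S+1)\Lambda-\mu_i$.

The part of the graph from $h_s$ to $h_{s+1}$ is a *link*. Each link *diverts* one agent $i\ne c$ onto a passing loop of length $\Lambda+\lambda_i^{s+1}-\lambda_i^s$, which is at least $4nM$. All other agents use the main line and keep their offsets. So $Q$ is specified by listing, for each link, the diverted agent and its new offset. The plan $P$ is obtained by delaying $c$ for $d$ steps at its start.

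A *probe* $(i,o)$ consists of two links that divert $i$. The first changes its offset to $o$, and the second restores it. A *test* is a list of probes, repeated $dn$ times in a row.

**Checkpoints.** A *checkpoint* is a test that starts with all agents at their rest offsets. Its probes are:

- $(r,\mu_i+a)$ for $i\in\{e,f\}$ and $a\in[-M,M]\setminus\{0\}$;
- $(r,\mu_v+a)$ for every register $v$ and $a\in[-M,M]\setminus[0,\sigma]$.

The plan has $d+1$ checkpoints, with a *round* between every two consecutive ones. A round consists of one *gadget* for each constraint. Number all gadgets $j=1,\dots,dq$ along the line.

**Gadgets.** In gadget $j$, the escorts $e$ and $f$ use the offsets
$$H_j-\sigma-1=L_{j-1}+1\qquad\text{and}\qquad H_j+\sigma+1=L_j-1,$$
respectively. To *scan* a set $\Gamma\subseteq[1,M]$ means to make the probes $(r,o)$ for all $o\in\Gamma$ other than these two offsets. The gadget consists of the following parts, in order.

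1. Two links move the escorts to their offsets.
2. An *opening test* scans $[L_{j-1}+1,M]$.
3. Each term $\tau$ of the constraint has a *window*, made of three parts:
   - an *entry link*, which diverts $e$ without changing its offset;
   - a test that scans $[H_j-\sigma,H_j+\sigma]\setminus\{H_j\}$ and also makes the probes $(v,H_j-a)$, for every register $v$ prescribed by $\tau$ and every $a\in[0,\sigma]\setminus\{\tau(v)\}$;
   - an *exit link*, which diverts $f$ without changing its offset.
4. A *closing test* scans $[1,L_j-1]$.
5. Two links return the escorts to their rest offsets.

Let $Z_\tau$ consist of the positions of $c$ on the $d$ entry links of $\tau$, excluding the last hub of each link. These sets are pairwise disjoint.

There are $O(dT)$ tests, each with $O(dn^2M)$ links. Hence $\ell(P)=O(Td^2n^3M^2)$, where $M=O(d(n+\sigma q))$. This gives the claimed bounds on the length and the construction time.

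**The plan $Q$ is non-colliding.** An agent at coordinate $\xi$ at time $t$ has *lag* $t-\xi$. Two agents collide at a main-line vertex only if they have a common lag there. Passing loops are private, and exchanges are impossible because the graph is acyclic.

In $Q$ all agents finish simultaneously, and until then lags equal offsets. So it suffices that the offsets at each hub are distinct. In a checkpoint this holds because $a\neq0$ and rest offsets are $4M$ apart. In a gadget, the escorts and the probing agent have distinct offsets in $[1,M]$, an interval that contains no rest offset.

**Item 1.** Fix a solution. Let $z_v\in[0,\sigma]$ be the value it gives to register $v$, with $z_v=0$ for unused registers. Delay each register $v$ for $z_v$ steps at its start.

In every gadget choose a term that the solution extends. Delay $c$ for $w$ steps at an interior vertex of that term's entry link, and for $w$ steps at an interior vertex of its exit link. The total cost is $\sigma m+2wdq$, as required.

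We check that there are no collisions. At the hubs of gadget $j$, the lag of $c$ is $L_{j-1}$ before the test of the chosen window, $H_j$ during that test, and $L_j$ afterwards. Every agent $i$ at its rest offset, including $c$, has lag in $[\mu_i,\mu_i+M]$ until it reaches its goal. These intervals are disjoint.

*Hubs of a checkpoint.* During the probe $(r,\mu_i+a)$, the reference can only meet agent $i$. This would require the delay of $i$ to equal $a$. But escorts have delay 0 and registers have delay in $[0,\sigma]$, and these values of $a$ are not probed.

*Hubs of gadget $j$.* Only $c$, the escorts and the probing agent have lags in $[0,M]$. None of $L_{j-1},H_j,L_j$ is an escort offset, and scans skip the escort offsets. The reference avoids lag $L_{j-1}$ in the opening test, lag $L_j$ in the closing test, and all three possible lags of $c$ in window tests.

A register making the probe $(v,H_j-a)$ has lag $H_j-a+z_v\in[H_j-\sigma,H_j+\sigma]$. This is strictly between the escorts. It can equal the lag of $c$ only in the chosen window, and only if $a=z_v$. There $z_v=\tau(v)$, so this probe is absent.

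*Interiors of links.* Where nobody waits, the lags are those at the preceding hub. In the chosen entry link, the lag of $c$ runs through $[L_{j-1},H_j]$. The only other agent whose lag at the preceding hub is in this interval is $e$, which takes the passing loop. The same holds for $[H_j,L_j]$ and $f$ in the exit link.

*The two ends.* Before $h_1$ and after $h_S$ all agents are at their rest offsets. The goal of agent $i$ is visited by no other agents than those with smaller rest offsets, and they pass it before $i$ arrives.

**Item 2.** Fix a repair of cost less than $d(n-1)$. Let $x_i^s$ be the number of delays, including unexpected ones, that agent $i$ incurs before reaching $h_s$. The vectors $x^s$ are nondecreasing in $s$, and
$$x_c^s\ge d,\qquad \sum_i x_i^s<dn\le M.$$
We use three facts.

- **(F1)** At each hub, the numbers $\lambda_i^s+x_i^s$ are distinct, since arrival times are distinct.
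- **(F2)** If a link diverts neither of two agents, they reach its two hubs in the same order, since overtaking on a common simple path causes a collision.
- **(F3)** Every test has a repetition during which $x^s$ is constant, since there are $dn$ repetitions and fewer than $dn$ delays.

For each test, fix such a repetition and call its vector $x$ the *reading* of the test.

*Finding a stable round.* In the reading of a checkpoint, (F1) applied to the probe $(r,\mu_i+a)$ gives $x_i-x_r\ne a$. All differences of delays lie in $[-M,M]$, so
$$x_e=x_f=x_r,\qquad 0\le x_v-x_r\le\sigma\quad\text{for every register }v.\tag{2}$$

Let $y_0\le\dots\le y_d$ be the values of $x_r$ in the readings of the checkpoints. If $y_d\ge d$, then by (2) and $x_c\geq d$ all $n$ agents have at least $d$ delays, which is impossible. Hence two consecutive values are equal, say to $y\le d-1$.

Consider the round between these two checkpoints. By (2) and monotonicity, at all its hubs
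$$x_r=x_e=x_f=y,\qquad z_v:=x_v-y\in[0,\sigma],\qquad u:=x_c-y\in[1,M].$$

*Finding a term.* Consider gadget $j$ of this round. Throughout parts 2–4, (F1) shows that $u$ differs from both escort offsets. Moreover, $c$ is ahead of an escort exactly when $u$ is less than that escort's offset. If a test scans $\Gamma$, then (F1) gives $u\notin\Gamma$ in its reading.

It follows that $u\le L_{j-1}$ in the opening reading and $u\ge L_j$ in the closing reading. So on some link between them, $c$ goes from being ahead of $e$ to being behind it. Since $c$ is never diverted, (F2) shows that this link diverts $e$. It is therefore the entry link of some term $\tau$. As $u$ increases on this link, the repair adds a delay in $Z_\tau$.

Before this link $c$ is ahead of $e$, and hence ahead of $f$. The link does not divert $f$, and the test that follows diverts none of $c,e,f$. By (F2), $c$ stays between the escorts throughout that test, so $|u-H_j|\le\sigma$.

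In the reading of this test, the scan forces $u=H_j$. Applying (F1) to the probe $(v,H_j-a)$ then gives $z_v\ne a$. Since $z_v\in[0,\sigma]$, we obtain $z_v=\tau(v)$ for every register prescribed by $\tau$.

*Consistency.* We have chosen one term from each constraint. Suppose two of them assign the same variable. The two assigned vectors are the values of $z$ on its registers in two readings of the same round. So one is coordinatewise at most the other. Both have sum $\sigma$, so they are equal. The chosen terms therefore extend to a common solution.

This proves item 2. The last assertion of the theorem follows from (1). ∎

**Remark 2 (Grids).** Theorems 2–5 also hold on obstacle-free 4-connected grids, if $Q$ may contain planned waits. Place $h_s$ at $(2s,2s)$. A track of any even length $4+2a$ runs from $h_s$ to $h_{s+1}$ by going $2+a$ steps north, one east, $a$ south and one east. Use such tracks for the main line, and their mirror images in the diagonal for the passing loops. Extend the line west from $h_1$ and east from $h_S$. The tracks meet only at hubs. For a passing loop of odd length, use a track that is one step shorter and let its agent wait once inside it. The loop is private, so this changes no collisions and no repair costs.
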